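# Sharp Atom-Wise Convergence Radii for Simple Alternating Minimization in Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately each atom must be initialized for alternating minimization to recover an $n\times n$ orthogonal dictionary from $p$ samples with linear sparsity. Liang, Zhang, Fattahi and Zhang proved convergence from Frobenius distance $O(1/\sqrt n)$. They conjectured that an error of $O(1/\log n)$ per atom suffices if every iteration uses fresh samples. We show that the worst-case atom-wise radius is $\Theta(1/\sqrt{\log n})$ for orthogonal starts and fresh samples, and $\Theta(\min\{\sqrt p/n,\,1/\sqrt{\log n}\})$ for orthogonal starts and a reused sample. If the start only has unit-norm atoms, the radius is $\Theta(1/\sqrt n)$, however many samples are available. The conjecture therefore holds, with a larger radius, for orthogonal starts, and fails for general ones. Without fresh samples it requires $p\gtrsim n^2/\log^2 n$. Each lower bound is an explicit start from which the algorithm converges linearly to a wrong dictionary.

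## 1 Introduction

In dictionary learning, one observes signals $Y=D^*X^*\in\mathbb R^{n\times p}$ and seeks the dictionary $D^*$, whose columns are called *atoms*, knowing only that the code $X^*$ is sparse. When $D^*$ is orthogonal, a natural formulation is

$$\min_{D\in\mathbb O(n),\,X}\ \|Y-DX\|_F^2+\zeta^2\|X\|_0. \tag{ODL}$$

Minimizing over the two variables in turn gives

$$X^{(t)}=\mathrm{HT}_\zeta\big(D^{(t)\top}Y\big),\qquad D^{(t+1)}=\mathrm{Polar}\big(YX^{(t)\top}\big). \tag{1}$$

Here $\mathrm{HT}_\zeta$ sets entries of magnitude below $\zeta$ to zero, and $\mathrm{Polar}$ is the orthogonal polar factor.

Liang, Zhang, Fattahi and Zhang [6] analyzed (1) when a fraction $\theta<1/2$ of the code is nonzero. With $p\gtrsim n$ samples, they proved linear convergence from every start within Frobenius distance $O(1/\sqrt n)$ of $D^*$. If the error is spread evenly, this allows only $O(1/n)$ per atom. They suspected that fresh samples would raise the allowance to $O(1/\log n)$ per atom. We determine, up to constants, how far it can be raised.

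### 1.1 Summary of results

For each fixed $\theta\in(0,1/2)$, the largest error per atom that guarantees recovery in the model of [6] is as follows.

| Start | One reused sample, $p\gtrsim n$ | Fresh batches, $p\gtrsim n\log n$ |
|---|---|---|
| orthogonal | $\Theta\big(\min\{\sqrt p/n,\ 1/\sqrt{\log n}\}\big)$ | $\Theta(1/\sqrt{\log n})$ |
| unit-norm atoms | $\Theta(1/\sqrt n)$ | $\Theta(1/\sqrt n)$ |

The first row is also the sharp radius in the spectral norm.

The lower bounds share one mechanism. Suppose that many columns of the normalized matrix $YX^{(t)\top}$ acquire tiny errors in a common direction. Together these errors form a low-rank perturbation of constant size, and the polar step can then dislodge atoms that were initialized correctly. Such aligned errors arise in three ways from a start with error $\epsilon$ per atom.

- A non-orthogonal start can contain them directly. This requires $\epsilon\sqrt n\gtrsim1$.
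- An orthogonal start can be fitted to the sample, giving an aligned error of $\epsilon\sqrt{n/p}$ per column. This requires $\epsilon n/\sqrt p\gtrsim1$.
- An orthogonal start can align rare thresholding errors, which have probability $e^{-O(1/\epsilon^2)}$. This requires $\epsilon\sqrt{\log n}\gtrsim1$.

One bad step does not prove failure, since later steps might repair it. We therefore reduce the trajectory to a recursion on $2\times2$ unitary matrices and show that two dislodged atoms come back rotated by $45^\circ$.

### 1.2 Related work

**Orthogonal dictionaries.** Iteration (1) was used for image restoration in [3]. Ravishankar, Ma and Needell [8] studied a variant that keeps the $s$ largest coefficients and obtained a Frobenius radius of order $1/\sqrt s$. Both [8] and [6] express one step through covariance matrices masked by the true support, and we use the same device. Their radii come from requiring exact support recovery, which our argument does not need. Neither paper proves a limit on the radius.

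**Atom-wise guarantees.** For other alternating schemes with fresh samples, Arora et al. [2] obtained radius $1/\log n$ under an additional spectral condition, and Schnass [11] obtained $1/\sqrt{\log n}$ for the ITKsM algorithm. Ruetz and Schnass [10] obtained $1/\log n$, together with a weighted spectral condition, for MOD and approximate K-SVD. They also allow larger distances for structured starts. Agarwal et al. [1] reuse roughly quadratically many samples and obtain radius $1/s^2$. Christie et al. [4] study a different, atom-by-atom iteration from random starts. None of these algorithms has a polar step. Our results show that with this step, unit-norm starts can fail at polynomially small distance.

**Bad initializations.** Pali and Schnass [7] exhibit starts at constant distance from which the ITKrM algorithm fails in experiments. Their spurious dictionaries, like ours, contain equal mixtures of two atoms. We are not aware of an earlier proof that (1) fails from starts whose distance to the truth tends to zero.

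### 1.3 Notation

We write $\|A\|_2$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_{1,2}$ for the largest column norm. The entrywise product is $\odot$.

Let $\|A\|_{(k)}$ be the $\ell_2$ norm of the $k$ largest singular values of $A$, and $\|A\|_{[k]}$ the $\ell_2$ norm of its $k$ largest column norms. The former is unitarily invariant and does not increase on passing to a block or to the diagonal. For $n\times n$ matrices,

$$\sqrt{k/n}\,\|A\|_F\le\|A\|_{[k]}\le\|A\|_{(k)}\le\min\{\|A\|_F,\sqrt k\,\|A\|_2\}.$$

Constants $c,C>0$ may depend on $\theta$ and on the coefficient law, but never on $n$ or $p$.

## 2 Main Results

We use the model of [6].

**Assumption 1 (Model for sparse code).** The entries of $X^*$ are i.i.d., and each is nonzero with a fixed probability $\theta\in(0,1/2)$. The nonzero values follow a fixed centered sub-Gaussian law with variance $\sigma^2$ and have magnitude at least $\Gamma>0$. The dictionary $D^*$ is orthogonal, and $\zeta=\Gamma/2$.

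In the *reused* regime, all iterations use the same $p$ samples. In the *fresh* regime, every iteration draws $p$ new samples, and the start is fixed beforehand.

### 2.1 Convergence

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\lambda\in(\frac{\theta}{1-\theta},1)$. There are $c,C>0$, depending also on $\lambda$, with the following property. Let $n\ge C$, with $p\ge Cn$ in the reused regime and $p\ge Cn\log n$ in the fresh regime. Then*

$$\|D^{(t)}-D^*\|_2\le2\lambda^t$$

*in each of the following cases:*

*(a) the sample is reused, $D^{(0)}$ is orthogonal, and $\|D^{(0)}-D^*\|_{1,2}\le c\min\{\sqrt p/n,1/\sqrt{\log n}\}$;*

*(b) samples are fresh, $D^{(0)}$ is orthogonal, and $\|D^{(0)}-D^*\|_{1,2}\le c/\sqrt{\log n}$;*

*(c) in either regime, $\|D^{(0)}-D^*\|_F\le c$, as is the case when $\|D^{(0)}-D^*\|_{1,2}\le c/\sqrt n$.*

*In the reused regime, the conclusion holds for all such starts and all $t$ with probability at least $1-e^{-n}$. In the fresh regime, it holds for all $t\le T$ with probability at least $1-Tn^{-10}$.*

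Part (b) proves the conjecture of [6] for orthogonal starts. Part (c) enlarges the Frobenius radius of [6] by a factor of order $\sqrt n$.

### 2.2 Matching Lower Bounds

Let $R$ be the rotation by $45^\circ$ in the first two coordinates, and set $D^\sharp=D^*R$. The atom-wise distance from $D^\sharp$ to every signed permutation of $D^*$ is at least $2\sin(\pi/8)>3/4$.

**Theorem 2.** *Suppose Assumption 1 holds with uniform $\pm1$ nonzero values and $\Gamma=1$. There are $C>0$ and $\lambda<1$, depending only on $\theta$, with the following property. Let $n\to\infty$, with $p/n\to\infty$ in the reused regime and $p\ge Cn\log n$ in the fresh regime. In each case below, there is a start for which*

$$\|D^{(t)}-D^\sharp\|_2\le C\lambda^t:$$

*(a) the sample is reused, $D^{(0)}$ is orthogonal, and $\|D^{(0)}-D^*\|_2\le C\min\{\sqrt p/n,1/\sqrt{\log n}\}$;*

*(b) samples are fresh, $D^{(0)}$ is orthogonal, and $\|D^{(0)}-D^*\|_2\le C/\sqrt{\log n}$;*

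*(c) in either regime, $D^{(0)}$ has unit-norm columns and $\|D^{(0)}-D^*\|_{1,2}\le C/\sqrt n$.*

*In the reused regime, the conclusion holds for all $t$ with probability $1-o(1)$. In the fresh regime, it holds for all $t\le T$ with probability at least $1-o(1)-Tn^{-10}$. The starts in (b) and (c) do not depend on the samples.*

Since $\|\cdot\|_{1,2}\le\|\cdot\|_2$, the two theorems give the table in Section 1.1.

**Linear sample size.** The ratio $p/n$ may diverge arbitrarily slowly. Hence part (a) holds with probability at least $0.99$ once $n$ and $p/n$ exceed a constant. At such linear sample sizes, the atom-wise scale $1/\sqrt n$ in the support recovery lemma of [6] is also the limit for convergence.

**The cost of reuse.** A radius of order $1/\log n$ for all orthogonal starts needs $p\gtrsim n^2/\log^2n$ reused samples, and that many suffice. With fresh samples, $O(n\log n)$ per iteration suffice.

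## 3 Proofs

Rescale so that $\Gamma=1$, and write $h=\mathrm{HT}_{1/2}$, $X=X^*$ and $Q^{(t)}=D^{*\top}D^{(t)}$. Then (1) becomes $Q^{(t+1)}=\mathrm{Polar}(M(Q^{(t)}))$, where

$$M(Q)=\frac{1}{p\theta\sigma^2}X\,h(Q^\top X)^\top .$$

Let $x^j$ be the $j$th column of $X$ and $b^j$ the indicator of its support. A generic sample is $(x,b)$, with coordinates $x_i,b_i$. Define

$$\Sigma=\frac{XX^\top}{p\theta\sigma^2},\qquad \mathcal L_j(E)=\frac{x^j(b^j\odot E^\top x^j)^\top}{p\theta\sigma^2},\qquad \mathcal L=\sum_j\mathcal L_j,$$

$$\mathcal T_u(E)^2=\frac1p\sum_{i,j}(E^\top X)_{ij}^2\,\mathbf 1\{|(E^\top X)_{ij}|\ge u\},\qquad \mathcal T=\mathcal T_{1/8}.$$

In the fresh regime these refer to the current batch. The mean of the random linear map $\mathcal L$ is

$$\bar{\mathcal L}(E)=\theta E+(1-\theta)\,\mathrm{diag}(E).$$

Considering $x_i=0$ and $|x_i|\ge1$ separately gives $|h(x_i+u)-x_i-b_iu|\le|u|\mathbf 1\{|u|\ge1/2\}$. Thus, whenever $\|\Sigma\|_2\le2$,

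$$\|M(I+E)-\Sigma-\mathcal L(E)\|_F\le C\,\mathcal T_{1/2}(E)\le C\,\mathcal T(E). \tag{2}$$

All lemmas are proved in Appendix B.

### 3.1 Proof of Theorem 1

Put $\eta=\sqrt{n/p}+1/n$. The next two lemmas use only that $\mathbb Exx^\top=\theta\sigma^2I$ and that, given $b$, the vector $x$ has bounded sub-Gaussian norm. They therefore also apply to the rotated code $R^\top X$ in Theorem 2, with its own support and its own mean map $\bar{\mathcal L}$.

**Lemma 1 (Concentration).** *Let $p\ge n$. With probability at least $1-e^{-n}$, we have $\|\Sigma-I\|_2\le C\eta$ and, for every $E$ with column norms $d_i$,*

$$\|(\mathcal L-\bar{\mathcal L})(E)\|_F\le C\eta\|E\|_F,\qquad \mathcal T(E)^2\le C\sum_id_i^2\big(\eta^2+e^{-c/d_i^2}\big). \tag{3}$$

*For fixed $E$ and $\Omega\subseteq\{1,\dots,p\}$, the bound*

$$\Big\|\sum_{j\in\Omega}\big(\mathcal L_j-\tfrac1p\bar{\mathcal L}\big)(E)\Big\|_2\le C\eta\|E\|_2 \tag{4}$$

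*holds in expectation and with probability at least $1-e^{-n}$.*

**Lemma 2 (One-step errors).** *For every $\gamma\in(0,1)$ there are $\delta\in(0,\gamma]$ and $C_0\ge1$ such that the following holds for large $n$. In the reused regime, let $p\ge C_0n$ and $k=\lceil\max\{C_0n^2/p,\log n\}\rceil$. In the fresh regime, let $p\ge C_0n\log n$ and $k=\lceil\log n\rceil$. Define*

$$\|E\|_\star=\max\{\|E\|_{[k]},\tfrac\delta2\|E\|_2\}\le\|E\|_{(k)}.$$

*Then $\|\Sigma-I\|_2\le\gamma$, and $\|E\|_\star\le\delta$ implies*

$$\|(\mathcal L-\bar{\mathcal L})(E)\|_{(k)}+\|E(\Sigma-I)\|_{(k)}+\mathcal T(E)\le\gamma\|E\|_\star .$$

*In the reused regime this holds for all $E$ simultaneously with probability at least $1-e^{-n}$. In the fresh regime it holds for each fixed $E$ with probability at least $1-n^{-11}$.*

In the fresh regime, we apply Lemma 2 only to matrices determined by earlier batches.

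Let $Q=I+E$ be orthogonal, with $\epsilon:=\|E\|_\star\le\delta$. Orthogonality gives $E_{ii}=-\|Ee_i\|_2^2/2$, so $\|\mathrm{diag}(E)\|_{(k)}\le\delta\epsilon$. By (2) and Lemma 2,

$$\|M(Q)-(I+\theta E)-(\Sigma-I)\|_{(k)}\le C\gamma\epsilon .$$

Write the polar decomposition of $I+\theta E=(1-\theta)I+\theta Q$ as $PH$. Then $H\succeq(1-2\theta)I$. For $|z|=1$ and $w=1-\theta+\theta z$,

$$\Big|\frac w{|w|}-1\Big|\le\frac{2|w-1|}{1+|w|}\le\frac\theta{1-\theta}|z-1|.$$

Since $Q$ is normal, this gives $\|(P-I)u\|_2\le\frac\theta{1-\theta}\|Eu\|_2$ for every vector $u$. In particular, $\|P-I\|_\star\le\frac\theta{1-\theta}\epsilon$.

Applying Lemma 2 to $(P-I)(\Sigma-I)$, we obtain

$$\|M(Q)-P(H+\Sigma-I)\|_{(k)}\le C\gamma\epsilon .$$

For small $\gamma$, the symmetric matrix $H+\Sigma-I$ has smallest eigenvalue at least $(1-2\theta)/2$. The perturbation bound for polar factors (Theorem 3 in Appendix A) now yields

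$$\|\mathrm{Polar}(M(Q))-I\|_\star\le\Big(\frac\theta{1-\theta}+C\gamma\Big)\epsilon\le\lambda\epsilon$$

once $\gamma$ is small enough.

In cases (a) and (b), $\|E\|_{[k]}\le\sqrt k\|E\|_{1,2}\le\delta$ and $\|E\|_2\le2$ at the start. Induction gives $\|Q^{(t)}-I\|_\star\le\lambda^t\delta$, which implies the claim.

In case (c), (2) gives $\|M(Q^{(0)})-\Sigma\|_F\le C\|E\|_F$. By Theorem 3, $\|Q^{(1)}-I\|_F\le\lambda\delta$ when $c$ is small. The induction then starts from the orthogonal matrix $Q^{(1)}$. $\square$

### 3.2 Proof of Theorem 2

We first show that $R$ attracts nearby iterates.

**Lemma 3 (A spurious attractor).** *Take $\gamma$ sufficiently small in Lemma 2. There are $\delta_1>0$ and $\lambda<1$ such that, if $Q^{(t_0)}$ is orthogonal and $\|Q^{(t_0)}-R\|_{(k)}\le\delta_1$, then $\|Q^{(t_0+t)}-R\|_{(k)}\le C\lambda^t$. The failure probabilities are as in Theorem 1.*

Fix this $\gamma$, constants $\delta,C_0$ valid for both $X$ and $R^\top X$, and the resulting $k$. We write $A\simeq B$ when $\|A-B\|_{(k)}\to0$ in probability. Note that $\eta\to0$.

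Let $V_1,V_2\subseteq\{3,\dots,n\}$ be disjoint sets of size $N\to\infty$, and put $v_a=\mathbf 1_{V_a}/\sqrt N$. Identify $\mathcal V=\mathrm{span}(e_1,e_2,v_1,v_2)$ with $\mathbb C^2$ by

$$e_1=(1,0),\quad e_2=(\mathrm i,0),\quad v_1=(0,1),\quad v_2=(0,\mathrm i).$$

Then $R=\mathrm{diag}(\varpi,1)$ with $\varpi=e^{\mathrm i\pi/4}$. For a constant $L\ge1$, the perturbation we aim to create is

$$F=\begin{pmatrix}0&-L\\0&\mathrm i\end{pmatrix}=(-Le_1+v_2)v_1^\top+(-Le_2-v_1)v_2^\top .$$

Every $2\times2$ unitary matrix can be written in the form $U$ below, with $|\alpha|^2+|\beta|^2=|\omega|=1$. When $\beta\ne0$, we associate with it a matrix $M_\infty(U)$:

$$U=\begin{pmatrix}\alpha&-\omega\bar\beta\\ \beta&\omega\bar\alpha\end{pmatrix}R,\qquad M_\infty(U)=\begin{pmatrix}\mu(\alpha)&-\theta\omega\bar\beta\\ \nu(\alpha)\beta&1-\theta+\theta\omega\bar\alpha\end{pmatrix}R .$$

Here $\xi=\bar\varpi(x_1+\mathrm ix_2)$, the variable $Z\sim\mathcal N(0,\theta)$ is independent of $\xi$, and

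$$y=\mathrm{Re}(\bar\alpha\xi)+|\beta|Z,\qquad \mu(\alpha)=\frac{\mathbb E[\xi h(y)]}\theta,\qquad \nu(\alpha)=\frac{\mathbb E[Zh(y)]}{\theta|\beta|}.$$

Both $U$ and $M_\infty(U)$ act as the identity on $\mathcal V^\perp$. For $\rho\in\{0,\theta\}$, consider the recursion

$$U_1=\mathrm{Polar}(I+F),\qquad U_{t+1}=\mathrm{Polar}\big(M_\infty(U_t)+\rho^tF\big). \tag{5}$$

It does not depend on $n$ or $p$. The case $\rho=0$ describes a single perturbation. The case $\rho=\theta$ describes one that recurs with decaying strength because the sample is reused.

**Lemma 4 (Limiting trajectory).** *For $\rho\in\{0,\theta\}$ and $\varepsilon>0$, there are $L\ge1$ and $t_0$ such that*

$$\|U_{t_0}-R\|_F\le\varepsilon,\qquad \theta^{t_0}+L\rho^{t_0}\le\varepsilon .$$

*Up to time $t_0$, we have $\beta_t\ne0$ and the arguments of $\mathrm{Polar}$ in (5) are nonsingular.*

**Lemma 5 (Tracking the limit).** *Fix $\rho,L,t_0$ as in Lemma 4. Let $K$ be skew-symmetric with zero first two rows, and deterministic in the fresh regime. Suppose that, with probability $1-o(1)$, we have $\|K\|_2=o(1)$ and $\|K\|_{(k)}=O(1)$, and all entries of $\theta K^\top X$ lie in $[-1/4,1/4]$. Suppose also that*

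$$M(Q^{(0)})\simeq\Sigma+\theta K+F,\qquad \mathcal L(K)\simeq\theta K+\frac\rho\theta F. \tag{6}$$

*Then $Q^{(t)}\simeq U_t+\theta^tK$ for $1\le t\le t_0$.*

We give three constructions that satisfy Lemma 5. In each, $\|K\|_{(k)}\le C_1$ if $\rho=0$ and $\|K\|_{(k)}\le C_1L$ if $\rho=\theta$, with $C_1$ independent of $L$. Choosing $\varepsilon=\delta_1/(2+C_1)$ in Lemma 4 then gives $\|Q^{(t_0)}-R\|_{(k)}\le\delta_1$ with probability $1-o(1)$, and Lemma 3 completes the proof. Each construction uses its own $L$.

#### Construction 1: a non-orthogonal start

Take $N=\lfloor n/4\rfloor$, $K=0$ and $\rho=0$. Let $Q^{(0)}$ be $I+F/\theta$ with its columns normalized. The matrix $F$ has zero diagonal, bounded Frobenius norm, and columns of norm $O(n^{-1/2})$. Normalization therefore changes $I+F/\theta$ by $o(1)$ in Frobenius norm. By (2) and (3), $M(Q^{(0)})\simeq\Sigma+F$. This proves (c).

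#### Construction 2: an orthogonal start fitted to the sample

Consider the reused regime with $p\le c_1n^2/\log n$, where $c_1\le1$ will be chosen after $L$. Take $N=\lfloor n/4\rfloor$ and $\rho=\theta$. Let $G\subseteq\{3,\dots,n\}$ have size $N$ and be disjoint from $V_1\cup V_2$. Write $x_G$ for $x$ with the coordinates outside $G$ set to zero.

For a sample $x$, let $u_a$ be $\langle Fv_a,x\rangle$ clipped to $[-\sqrt{p/n},\sqrt{p/n}]$. Define

$$w=\sum_{a=1}^2u_a\,(b-\theta\mathbf 1)\odot v_a,\qquad K(x)=\kappa\,(x_Gw^\top-wx_G^\top),\qquad \kappa=\frac1{\theta^2(1-\theta)N}.$$

Put $K_\Omega=\sum_{j\in\Omega}K(x^j)$, let $K$ be the sum over all samples, and set $Q^{(0)}=e^K$.

*Size of $K$.* Let $W$ have columns $w(x^j)$, $j\in\Omega$. The vector of values of $u_a$ over the samples has $\ell_2$ norm at most $2L\|X\|_2\le CL\sqrt p$ and $\ell_\infty$ norm at most $\sqrt{p/n}$. Hence $\|W\|_F\le CL\sqrt p$. This vector is independent of the coordinates in $V_a$, so Theorem 4 gives $\|W\|_2\le CL\sqrt{p/n}$.

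Since $W$ is independent of the coordinates in $G$, a second application of Theorem 4 gives

$$\|K_\Omega\|_2\le CL\sqrt p/n \tag{7}$$

for each fixed $\Omega$, both in expectation and with probability $1-e^{-cn}$. Here $k\le Cn^2/p$, so $\|K\|_{(k)}\le C_1L$.

*Entries of $K^\top X$.* We have

$$K(x)^\top x=\kappa\big(\|x_G\|_2^2\,w-\langle w,x\rangle x_G\big), \tag{8}$$

and the entries of this vector are $O(\sqrt p/n)=o(1)$. The matrix $K-K(x^j)$ is independent of $x^j$. Given that it satisfies (7), the entries of $(K-K(x^j))^\top x^j$ have sub-Gaussian norm at most $CL\sqrt{c_1/\log n}$. For small $c_1$, a union bound over $np\le n^3$ entries puts all entries of $K^\top X$ in $[-1/4,1/4]$ with probability $1-o(1)$.

*Diagonal terms.* Expand $\mathcal L(K)=\sum_{j,l}\mathcal L_j(K(x^l))$. Observe that

$$b\odot w=(1-\theta)\sum_au_a\,b\odot v_a,\qquad \langle w,x\rangle=(1-\theta)\sum_au_a\langle v_a,x\rangle .$$

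Moreover, $\|x_G\|_2^2/N\to\theta$ and $u_a-\langle Fv_a,x\rangle\to0$ in $L^4$. Thus (8) gives

$$\mathbb E\,\big\|b\odot K(x)^\top x-\theta^{-1}b\odot F^\top x\big\|_2^2\to0 .$$

Using $\|X\|_2\le C\sqrt p$, Markov's inequality and (3), we conclude that

$$\sum_j\mathcal L_j(K(x^j))\simeq\theta^{-1}\mathcal L(F)\simeq F.$$

*Off-diagonal terms.* We use Bourgain's decoupling argument, as presented in [9]. For a uniformly random subset $\Omega$ of the samples,

$$\sum_{j\ne l}\mathcal L_j(K(x^l))-\theta\frac{p-1}pK=4\,\mathbb E_\Omega\sum_{j\in\Omega}\big(\mathcal L_j-\tfrac1p\bar{\mathcal L}\big)(K_{\Omega^c}).$$

Condition on $\Omega$ and on the samples outside it. By (4) and (7), the expected $(k)$-norm of the right side is at most $C\sqrt k\,\eta L\sqrt p/n=O(\eta)$. Together with the diagonal terms, this proves $\mathcal L(K)\simeq\theta K+F$.

Finally, $E'=e^K-I-K$ satisfies $\|E'\|_{(k)}\le C\|K\|_2\|K\|_{(k)}\to0$. The bound on the entries of $K^\top X$ gives $\mathcal T_{1/2}(K+E')\le2\mathcal T(E')$. By (2) and Lemma 2, $M(Q^{(0)})\simeq\Sigma+\mathcal L(K)$, so (6) holds. Since $\|Q^{(0)}-I\|_2\le\|K\|_2$, this proves (a) for $p\le c_1n^2/\log n$.

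#### Construction 3: an orthogonal start with aligned thresholding errors

It remains to treat the fresh regime, and the reused regime with $p>c_1n^2/\log n$. In both, $k=O(\log n)$. Take $\rho=0$.

*Parameters.* Choose a power of two $m$ with $n^{-1/8}\le(\theta/2)^m\le n^{-1/16}$. Then $m\asymp\log n$. Put $\pi_m=(1-\theta)(\theta/2)^m$ and $g(r)=\mathbb E[Z\mathbf 1\{Z>r\}]$. By continuity, there is $r\in\mathbb R$ with $\mathbb P(Z<r)=Lg(r)$. Choose $N$ divisible by $m$ such that $\sqrt N\pi_mg(r)\to2$. Then $N=O(n^{1/4})$.

*A start with ties.* Take two further disjoint sets $G_1,G_2\subseteq\{3,\dots,n\}$ of size $N$. Divide $V_a$ and $G_a$ into groups of size $m$, and pair each group of $V_a$ with one of $G_a$. Let $J$ equal $\left(\begin{smallmatrix}0&-H^\top\\H&0\end{smallmatrix}\right)$ on every pair and zero elsewhere, where $H$ is an orthogonal matrix with entries $\pm m^{-1/2}$.

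Let $O(s)=e^{\psi J}$, where $\psi=\arcsin(s/\sqrt m)$. Set $O=O(1/2)$ and $K=J/(2\sqrt m)$. Then $\|K\|_{(k)}\le C_1$, the entries of $K^\top X$ lie in $[-1/2,1/2]$, and $\|O-I-K\|_2\le C/m$. By (4),

$$\mathcal L(O-I)\simeq\mathcal L(K)\simeq\theta K. \tag{9}$$

For $i\in V_a\cup G_a$, we have

$$\langle Oe_i,x\rangle=x_i\cos\psi+S_i/2,\qquad S_i=\langle Je_i,x\rangle/\sqrt m\in[-1,1]\cap\tfrac1m\mathbb Z .$$

Since $1-\frac1{4m}\le\cos\psi<1$, a nonzero $x_i$ is strictly below the threshold when $x_iS_i=-1$ and strictly above it otherwise. A zero $x_i$ is strictly below the threshold unless $|S_i|=1$, in which case there is a tie.

*Breaking the ties.* Put $z_1=\langle Ov_2,x\rangle$ and $z_2=-\langle Ov_1,x\rangle$. Change $r$ by $o(1)$ so that it is not a possible value of $\pm z_a$. Let $A=\left(\begin{smallmatrix}0&-n\\n&\mathrm i\end{smallmatrix}\right)$ on $\mathcal V$ and zero on $\mathcal V^\perp$. This is a skew-symmetric real matrix. For small $\tau>0$, set

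$$Q^{(0)}=O\Big(\frac12-\frac{\tau(n-r)}{\sqrt N}\Big)\,e^{\tau A}.$$

Ties in $G_1\cup G_2$ now fall below the threshold. At a tie with $i\in V_a$,

$$|\langle Q^{(0)}e_i,x\rangle|=\frac12+\frac\tau{\sqrt N}\big(r-n-nS_ix_a+S_iz_a\big)+o(\tau)\qquad(\tau\downarrow0).$$

As $|z_a|\le\sqrt n$, the entry is kept exactly when $S_i=-x_a$ and $x_az_a<r$.

There are finitely many possible $x$. We can therefore fix a deterministic $\tau$ so small that $\|Q^{(0)}-O\|_2\le1/n$ and, for all $x$,

$$\|h(Q^{(0)\top}x)-b\odot O^\top x-\phi(x)\|_2\le1/n. \tag{10}$$

Here $\phi_i=-x_a/2$ at a kept tie in $V_a$, $\phi_i=-x_i(\cos\psi-1/2)$ when $x_iS_i=-1$, and $\phi_i=0$ otherwise.

*The errors add up to $F$.* Condition on the coordinates outside $V_a\cup G_a$, which determine $x_a$ and $z_a$. The restrictions of $\phi$ to the paired groups in $V_a\cup G_a$ are then independent. The conditional mean of $\phi$ on $V_a\cup G_a$ is $f_av_a$, where

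$$f_a=-\tfrac12\sqrt N\pi_m\,x_a\mathbf 1\{x_az_a<r\}.$$

Write $\phi=f_1v_1+f_2v_2+\phi'$. Each coordinate of $\phi'$ is bounded and has second moment $O(\pi_m)$. Conditional independence gives $\|\mathbb E\phi'\phi'^\top\|_2\le Cm\pi_m$. The empirical second moment of $\phi'$ differs from its mean by $O(N/\sqrt p)$ in expected Frobenius norm. Consequently, $\frac1p\sum_jx^j\phi'(x^j)^\top$ has spectral norm $O(n^{-1/40})$ with probability $1-o(1)$, and is therefore $\simeq0$.

The variables $f_a$ are bounded, so $\frac1p\sum_jx^jf_a(x^j)$ has mean squared deviation $O(n/p)$. By symmetry,

$$\theta^{-1}\mathbb E[xf_1]=-\tfrac12\sqrt N\pi_m\big(\mathbb P(z_1<r)e_1+\mathbb E[x\mathbf 1\{z_1<r\}]\big).$$

Since $\|Ov_2-v_2\|_2\to0$, replacing $z_1$ by $\langle v_2,x\rangle$ changes the indicator with probability $o(1)$. By Cauchy–Schwarz, it changes the last expectation by $o(1)$ in norm. Exchangeability and the central limit theorem then show that this expectation is $-g(r)v_2+o(1)$. Thus $\theta^{-1}\mathbb E[xf_1]=Fv_1+o(1)$, and likewise for $a=2$.

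We conclude that $\frac1{p\theta}\sum_jx^j\phi(x^j)^\top\simeq F$. With (9) and (10), this gives (6). Since $\|Q^{(0)}-I\|_2\le C/\sqrt m$, parts (a) and (b) follow. $\square$

## 4 Conclusion

We found the worst-case atom-wise radius of (1), up to constants, for every fixed sparsity level covered by [6]. It is $1/\sqrt{\log n}$ at best. Reaching it takes an orthogonal start together with either fresh samples or nearly quadratically many reused ones.

Three questions are left open. Construction 2 depends on the sample, so it limits uniform guarantees such as that of [6], but does not address starts chosen independently of a reused sample. Construction 3 uses discrete coefficients, and smooth laws may allow a larger radius. Finally, we have not treated fresh batches of size between $n$ and $n\log n$.

## References

[1] A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. arXiv:1310.7991.

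[2] S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT, 2015.

[3] C. Bao, J.-F. Cai, H. Ji. Fast sparsity-based orthogonal dictionary learning for image restoration. ICCV, 2013.

[4] A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka. Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812.

[5] R.-C. Li. New perturbation bounds for the unitary polar factor. SIAM J. Matrix Anal. Appl. 16, 1995.

[6] G. Liang, G. Zhang, S. Fattahi, R. Y. Zhang. Simple alternating minimization provably solves complete dictionary learning. arXiv:2210.12816.

[7] M. C. Pali, K. Schnass. Dictionary learning – from local towards global and adaptive. arXiv:1804.07101.

[8] S. Ravishankar, A. Ma, D. Needell. Analysis of fast structured dictionary learning. arXiv:1805.12529.

[9] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. arXiv:1306.2872.

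[10] S. Ruetz, K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768.

[11] K. Schnass. Convergence radius and sample complexity of ITKM algorithms for dictionary learning. arXiv:1503.07027.

[12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## A Preliminaries

We use three published results.

**Theorem 3 (Polar perturbation [5]).** *For nonsingular square matrices $A,B$ and any unitarily invariant norm,*

$$\|\mathrm{Polar}(A)-\mathrm{Polar}(B)\|\le\frac{2\|A-B\|}{\sigma_{\min}(A)+\sigma_{\min}(B)}.$$

**Theorem 4 (Products with a random matrix [9, Theorem 3.2]).** *Let $A$ be fixed. Let $B$ have $N$ columns and independent centered entries of unit variance and bounded sub-Gaussian norm. For $t\ge1$, with probability at least $1-2e^{-t^2N}$,*

$$\|AB\|_2\le C(\|A\|_F+t\sqrt N\|A\|_2).$$

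**Theorem 5 (Sample covariance [12, Remark 5.40]).** *Let $z^1,\dots,z^q\in\mathbb R^d$ be i.i.d. with bounded sub-Gaussian norm. With probability at least $1-2e^{-u}$,*

$$\Big\|\sum_j(z^jz^{j\top}-\mathbb Ez^jz^{j\top})\Big\|_2\le C\big(\sqrt{q(d+u)}+d+u\big).$$

Integrating the tails in Theorems 4 and 5 gives the corresponding bounds in expectation.

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

The $i$th column of $\mathcal L(E)$ is $\Sigma_iEe_i$, where $\Sigma_i=(p\theta\sigma^2)^{-1}\sum_jb_i^jx^jx^{j\top}$. Apply Theorem 5 to $x$ and to each $b_ix$, with $u=5n$. A union bound gives the estimate for $\Sigma$ and the first half of (3).

For (4), note that $\langle v,b\odot E^\top x\rangle=\langle E(b\odot v),x\rangle$. Conditioning on $b$ shows that $b\odot E^\top x$ has sub-Gaussian norm $O(\|E\|_2)$. Apply Theorem 5 to the stacked vector $(x,\ b\odot E^\top x/\|E\|_2)$ and take an off-diagonal block.

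For the second half of (3), let $\|z\|_2\le2$ and $w=(|\langle z,x\rangle|-s)_+$. When $w>0$, we have $w^2+s^2\le\langle z,x\rangle^2$. Hence $\mathbb Ee^{cw^2}\le1+2e^{-cs^2}$. By Markov's inequality, with probability at least $1-e^{-5n}$,

$$\frac1p\sum_j\big(|\langle z,x^j\rangle|-s\big)_+^2\le C\big(n/p+e^{-cs^2}\big).$$

Take a union bound over $s\in\{0,\dots,n\}$ and over twice a $1/2$-net of the unit sphere with at most $5^n$ points. The convex hull of these points contains the unit ball, and the left side is convex in $z$. The bound therefore holds for all unit $z$.

For a column of norm $d$, take $s=\min\{n,\lfloor1/(16d)\rfloor\}$ and use $|u|\mathbf 1\{|u|\ge1/8\}\le2(|u|-1/16)_+$. Summing over the columns proves the claim. $\square$

### B.2 Proof of Lemma 2

Let $\epsilon=\|E\|_\star\le\delta$. The $k$ largest columns have total squared norm at most $\epsilon^2$. Every other column has norm at most $\epsilon/\sqrt k\le\delta/\sqrt{\log n}$. Therefore

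$$\sum_id_i^2e^{-c/d_i^2}\le\big(e^{-c/\delta^2}+n^{1-c/\delta^2}\big)\epsilon^2 .$$

In the reused regime, we also have $\eta\|E\|_F\le\eta\sqrt{n/k}\,\epsilon\le(C_0^{-1/2}+n^{-1/2})\epsilon$. The claim follows from Lemma 1 on choosing first $\delta$ small and then $C_0$ large.

In the fresh regime with $p>n^3$, the two definitions of $k$ agree and the same argument applies. For $p\le n^3$, (4) and the bound on $\Sigma$ control the first two terms by

$$C\sqrt k\,\eta\|E\|_2\le C\delta^{-1}\big(C_0^{-1/2}+o(1)\big)\epsilon .$$

By (3), the $k$ largest columns contribute at most $C(\eta^2+e^{-c/\delta^2})\epsilon^2$ to $\mathcal T(E)^2$. The other columns contribute nothing, except with probability at most $2n^{4-c/\delta^2}$. The same order of choices completes the proof. $\square$

### B.3 Proof of Lemma 3

The matrices $R^\top Q^{(t)}$ follow the same iteration with the code $\tilde X=R^\top X$. The law of $\tilde x$ is invariant under sign changes of individual coordinates, and its nonzero entries have magnitude between $1/\sqrt2$ and $\sqrt2$. Thus Lemmas 1 and 2 apply, and (2) holds with $\mathcal T_{1/5}\le\mathcal T$ in place of $\mathcal T_{1/2}$.

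For this code, $\bar{\mathcal L}(E)=\Theta\odot E$ with $\Theta_{il}=\mathbb E[\tilde x_i^2\tilde b_l]/\theta$. The diagonal entries of $\Theta$ equal $1$. Off the diagonal, $\Theta$ agrees with the matrix $\Theta_0$ that is constant on the blocks of the partition $\{1,2\}\cup\{3,\dots,n\}$, with values

$$\begin{pmatrix}1-\theta&\theta\\2\theta-\frac32\theta^2&\theta\end{pmatrix}.$$

Let $I+E$ be orthogonal with $\epsilon=\|E\|_{(k)}\le\delta$. Write $\Theta\odot E=S+H$, with $S$ skew-symmetric and $H$ symmetric. Both have $(k)$-norm $O(\epsilon)$. With errors measured in that norm, Lemma 2 gives

$$M(I+E)=\Sigma+S+H+O(\gamma\epsilon)=e^S(\Sigma+H)+O(\gamma\epsilon).$$

By Theorem 3 and the identity $E+E^\top=-E^\top E$, the next error matrix is

$$S+O(\gamma\epsilon)=\tfrac12(\Theta_0+\Theta_0^\top)\odot E+O(\gamma\epsilon).$$

Each of the four block multipliers is at most $\max\{1-\theta,3/4\}<1$. For small $\gamma$, the iteration therefore contracts the sum of the $(k)$-norms of the four blocks. This sum lies between $\epsilon$ and $4\epsilon$, so $\delta_1=\delta/4$ works. $\square$

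### B.4 Proof of Lemma 4

Gaussian smoothing makes $\mu$ and $\nu$ smooth on $|\alpha|<1$. Since $h$ is nondecreasing and not constant, $\nu>0$. Also $\mu(0)=0$, and $|\mu|\le1$ by Cauchy–Schwarz. The law of $\xi$ is invariant under conjugation and negation. Hence $\mu(\alpha)$ is real for real $\alpha$ and nonnegative for $\alpha\ge0$.

**Step 1: a scalar inequality.** We show that

$$\alpha\nu(\alpha)-\mu(\alpha)\le0.991(1-\theta)\qquad\text{for }0\le\alpha<1. \tag{11}$$

Put $\beta=\sqrt{1-\alpha^2}$ and $s=\mathrm{Re}\,\xi$, so that $y=\alpha s+\beta Z$. Since $\mathbb E[(\alpha y-s)y]=0$,

$$\beta^2(\alpha\nu-\mu)=\theta^{-1}\mathbb E[(\alpha y-s)h(y)]=\theta^{-1}\mathbb E\big[(s-\alpha y)y\,\mathbf 1\{|y|<1/2\}\big].$$

The integrand is nonpositive unless $sy>0$. The positive values of $s$ are $s_1=1/\sqrt2$ and $s_2=\sqrt2$, with probabilities $\theta(1-\theta)$ and $\theta^2/4$. Define

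$$P_j=\mathbb P(0<\alpha s_j+\beta Z<1/2),\qquad m_j=\max_{0\le y\le1/2}(s_j-\alpha y)y .$$

By symmetry, it suffices to show

$$\Xi:=2m_1P_1+\frac\theta{2(1-\theta)}m_2P_2\le0.991\beta^2 .$$

In both cases below, $m_2=1/\sqrt2-\alpha/4$.

Suppose first that $\beta^2\ge1/2$. Then $2m_1=1/\sqrt2-\alpha/2$. Bounding the Gaussian density gives $P_2\le1/(2\sqrt{\pi\theta})$, so $\frac\theta{2(1-\theta)}P_2\le0.2$. Hence

$$\Xi\le0.85-0.55\alpha\le0.95(1-\alpha^2).$$

The last inequality holds at $\alpha=0$ and $\alpha=1/\sqrt2$, and between them by concavity.

Suppose next that $\beta^2<1/2$. Then $2m_1=1/(4\alpha)$ and $m_2\le0.531$. The standard Gaussian tail $\Psi$ satisfies $\Psi(z)\le0.17/z^2$. Since $\theta<1/2$,

$$P_2\le\Psi\Big(\frac1{\sqrt2\beta}\Big)\le0.34\beta^2,\qquad P_1\le\Psi\Big(\frac{\alpha-1/\sqrt2}\beta\Big).$$

We check that $P_1\le3.6\alpha\beta^2$ on three ranges.

- If $0.16\le\beta^2<0.5$, then $P_1\le0.5$ and $3.6\alpha\beta^2\ge0.52$.
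- If $0.12\le\beta^2\le0.16$, then $P_1\le\Psi(0.5)<0.31$ and $3.6\alpha\beta^2\ge0.40$.
- If $\beta^2\le0.12$, then $\alpha\ge0.938$ and $P_1\le0.17\beta^2/0.23^2\le3.3\beta^2\le3.6\alpha\beta^2$.

Thus $\Xi\le(0.9+0.5\cdot0.531\cdot0.34)\beta^2\le0.991\beta^2$, which proves (11).

**Step 2: the recursion in coordinates.** Write $\mathrm{ph}(z)=z/|z|$. For a nonsingular complex $2\times2$ matrix with polar decomposition $B=UH$,

$$B+\mathrm{ph}(\det B)\,\mathrm{adj}(B)^*=(\mathrm{tr}\,H)\,U.$$

With $\ell=\ell_t=L\rho^t$ and $\chi=\rho^t$, recursion (5) therefore reads

$$\begin{aligned}\omega'&=\mathrm{ph}\big[\mu(1-\theta+\theta\omega\bar\alpha+\mathrm i\chi)+\nu\beta(\theta\omega\bar\beta+\ell)\big],\\(\alpha',\beta')&\propto\big(\mu+\omega'(1-\theta+\theta\bar\omega\alpha-\mathrm i\chi),\ \ \nu\beta+\omega'(\theta\bar\omega\beta+\ell)\big),\end{aligned} \tag{12}$$

with a positive constant of proportionality. This map is continuous wherever $\beta\ne0$ and the bracket is nonzero. The initial state is $\omega_1=1$ and $(\alpha_1,\beta_1)\propto((1+\sqrt2)\bar\varpi,L)$.

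Call a state *real* if $\omega=1$, $\alpha\ge0$ and $\beta>0$. When $\chi=0$ and $\ell\ge0$, the bracket is positive at a real state, and the next state is real with $\alpha'>0$. Put $d=\mu+1-\theta+\theta\alpha\in[1/2,2]$. By (11), $(\nu+\theta)\alpha\le0.998d$. Hence, for $\alpha>0$,

$$\frac{\beta'}{\alpha'}=\frac{(\nu+\theta)\beta+\ell}d\le0.998\,\frac\beta\alpha+2\ell .$$

Every real trajectory with $\chi=0$ and $\ell_t\to0$ therefore converges to $(\alpha,\beta,\omega)=(1,0,1)$, which represents $R$.

**Step 3: the case $\rho=0$.** As $L\to\infty$, the initial state tends to the real state $(0,1,1)$. Choose $t_0$ so that the trajectory from that state is within $\varepsilon/2$ of $R$ and $\theta^{t_0}\le\varepsilon$. By continuity over finitely many steps, every sufficiently large $L$ works.

**Step 4: the case $\rho=\theta$.** Measure the deviation from a real state by $\Delta=\max\{|\mathrm{Im}\,\alpha|,|\arg\beta|,|\arg\omega|\}$. On $|\alpha|\le1/2$, we have $c\le\nu\le C$ and $|\mathrm{Im}\,\mu|\le C\Delta$. Fix a large constant $\ell_*$ that is a power of $1/\theta$. If $|\alpha|\le1/2$ and $\ell\ge\ell_*$, then the bracket in (12) is nonzero, and

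$$\omega'=\mathrm{ph}(\beta)\,\mathrm{ph}(1+z_1/\ell),\qquad \mathrm{ph}(\beta')=\omega'\,\mathrm{ph}(1+z_2/\ell),\qquad \alpha'=z_3/\ell .$$

Each $z_j$ is a sum of products of bounded numbers whose imaginary parts are $O(\Delta+\chi)$. So $|z_j|\le C$ and $|\mathrm{Im}\,z_j|\le C(\Delta+\chi)$. Since $\chi/\ell=1/L$, we obtain

$$|\alpha_{t+1}|\le C/\ell_*\le1/2,\qquad \Delta_{t+1}\le(1+C/\ell_t)\Delta_t+C/L .$$

Let $L\to\infty$ through powers of $1/\theta$, and define $t_1$ by $\ell_{t_1}=\ell_*$. We have $\Delta_1\le C/L$, $t_1=O(\log L)$ and $\sum_{t\le t_1}1/\ell_t\le2/\ell_*$. Thus $\Delta_t=O(L^{-1}\log L)$ for $t\le t_1$.

Also $|\alpha_{t_1-1}|+|\mu(\alpha_{t_1-1})|\le C/\ell_*$, so (12) gives $\mathrm{Re}\,\alpha_{t_1}>0$. Along a subsequence, the state at time $t_1$ therefore tends to a real state.

After that time, $\ell_{t_1+j}=\ell_*\theta^j$ does not depend on $L$, while $\chi\to0$. Choose $j$ so that the limiting real trajectory is within $\varepsilon/2$ of $R$ after $j$ steps and $2\ell_*\theta^j\le\varepsilon$. Continuity gives the lemma with $t_0=t_1+j$ and $L$ far enough along the subsequence. $\square$

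### B.5 Proof of Lemma 5

The proof alternates between two claims.

**The polar step.** Let $B$ be a fixed nonsingular $2\times2$ complex matrix, extended by the identity on $\mathcal V^\perp$, with polar decomposition $B=UH$. For fixed $s$, we claim that

$$M\simeq B+(\Sigma-I)+sK\quad\Longrightarrow\quad\mathrm{Polar}(M)\simeq U+sK. \tag{13}$$

The matrices $U-I$ and $B-I$ have bounded Frobenius norm, and $\|K\|_{(k)}=O(1)$. Both $\|K\|_2$ and $\|\Sigma-I\|_2$ tend to zero. Every cross term in the following products is therefore negligible:

$$e^{sK}U\simeq U+sK,\qquad e^{sK}U\,(H+\Sigma-I)\simeq B+(\Sigma-I)+sK .$$

The matrix $e^{sK}U$ is orthogonal, and $H+\Sigma-I$ is symmetric with smallest eigenvalue bounded away from zero. Theorem 3 proves (13).

**The thresholding step.** Let $U$ be fixed with $\beta\ne0$, and let $0\le s\le\theta$. For an iterate $Q$, we claim that

$$Q\simeq U+sK\quad\Longrightarrow\quad M(Q)\simeq M_\infty(U)+(\Sigma-I)+s\mathcal L(K). \tag{14}$$

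The map $M$ acts on each column separately. Let $\Pi$ be the projection onto coordinates $3,\dots,n$, and write

$$(Q-I)\Pi=sK+E_1+E_2,\qquad E_1=(U-I)\Pi,\qquad E_2\simeq0 .$$

The entries of $sK^\top X$ lie in $[-1/4,1/4]$, so

$$\mathcal T_{1/2}(sK+E_1+E_2)\le4\mathcal T(E_1)+4\mathcal T(E_2).$$

The matrix $E_1$ has bounded Frobenius norm, columns of norm $O(N^{-1/2})$, and $\|\mathrm{diag}(E_1)\|_F=O(N^{-1/2})$. By (3), $\mathcal T(E_1)\to0$ and $\mathcal L(E_1)\simeq\theta E_1$. By Lemma 2, $\mathcal T(E_2)\to0$ and $\mathcal L(E_2)\simeq0$. Since $M_\infty(U)\Pi=\Pi+\theta E_1$, (2) proves (14) for columns $3,\dots,n$.

For a column $a\in\{1,2\}$, we have $\|Qe_a-Ue_a\|_2\to0$. For every $u>0$,

$$|h(y')-h(y)|\le(1+1/u)|y'-y|+\mathbf 1\big\{\big||y|-\tfrac12\big|\le u\big\}.$$

The limiting law of $\langle Ue_a,x\rangle$ has a density because $\beta\ne0$. Square the inequality, average over the samples, and use $\|X\|_2\le C\sqrt p$. Letting $n\to\infty$ and then $u\to0$ gives $\|(M(Q)-M(U))e_a\|_2\to0$ in probability.

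The vector $M(U)e_a$ has mean squared deviation $O(n/p)$. By exchangeability within $V_1$ and $V_2$, its mean lies in $\mathcal V$. The pair $(\langle v_1,x\rangle,\langle v_2,x\rangle)$ tends to two independent $\mathcal N(0,\theta)$ variables, with bounded moments of all orders. For $a=1$, the mean therefore tends to $\varpi(\mu(\alpha),\nu(\alpha)\beta)=M_\infty(U)e_1$. The limiting law of the projection of $x$ onto $\mathcal V$ is invariant under multiplication by $\mathrm i$, so for $a=2$ the mean tends to $M_\infty(U)e_2$. Since $(\Sigma-I)e_a\to0$ and $\mathcal L(K)e_a=0$, this proves (14).

**Induction.** The first relation in (6) and (13) give $Q^{(1)}\simeq U_1+\theta K$. If $Q^{(t)}\simeq U_t+\theta^tK$, then (14) and the second relation in (6) give

$$M(Q^{(t)})\simeq M_\infty(U_t)+\rho^tF+(\Sigma-I)+\theta^{t+1}K .$$

Applying (13) yields $Q^{(t+1)}\simeq U_{t+1}+\theta^{t+1}K$. $\square$
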